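# The Worst-Case False Discovery Rate of the Benjamini–Hochberg Procedure under Positive Association

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how large the false discovery rate (FDR) of the Benjamini–Hochberg (BH) procedure can be when the null p-values are positively associated and the others are arbitrary. With $m$ tests and a fixed level $\alpha$, the worst case is $1-m^{-\alpha/(1-\alpha)+o(1)}$. Moreover, any procedure that controls the FDR at level $q$ for all associated, possibly conservative, p-values controls it at level $\mathrm{e}q$ under arbitrary dependence. We then assume also that the null covariances at lag $k$ are at most $Ak^{-\nu}$. The BH level with worst-case FDR $q$ is then asymptotically $-\log(1-q)/(\theta\log m)$, where $\theta=\max\{1-\nu/4,\,1/(1+\nu)\}$. Asymptotically no correction is needed when BH makes at least $m^{\theta+\varepsilon}$ rejections, and the exponent $\theta$ cannot be lowered. We also find the exact fixed-level exponent in this class, and treat exponential decay.

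*Key words:* association, dependence, false discovery rate, multiple testing, Simes inequality

## 1. Introduction and motivation

Two arguments are commonly given for applying the procedure of Benjamini & Hochberg (1995) to dependent data: the dependence is positive, or it is weak. Farcomeni (2007) brings the two together. He considers, among other models, ordered p-values that are associated and have rapidly decaying covariances, and concludes that no correction is needed when there are many tests.

His proof uses the convergence of the cut-off to a positive limit, so that a positive fraction of the hypotheses is rejected. This leaves out sparse signals, weak signals and the complete null. It also leaves open what association guarantees by itself. Association resembles the regression condition of Benjamini & Yekutieli (2001), but does not imply it.

We address both questions with upper bounds and matching examples. Under association alone, the worst-case FDR of BH tends to one, and we find the exact exponent. Changing the procedure does not help: if conservative p-values are allowed, a guarantee under association is a guarantee under arbitrary dependence, up to a factor $\mathrm e$.

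When the covariances also decay polynomially or exponentially, there is a critical number of rejections. Well above it, the uncorrected procedure is asymptotically reliable. Well below it, every rejection may be false. Its logarithm gives the correction required for uniform control.

Section 1.1 fixes the notation and reviews earlier work, and section 2 states the assumptions. Section 3 treats association alone and section 4 adds covariance decay. The longer proofs are in the appendices.

### 1.1. Background

Let $p_1,\dots,p_m\in[0,1]$ be p-values, let $\mathcal N$ be the set of true nulls, and let $M_0=|\mathcal N|$. Null p-values are always assumed *valid*: $\Pr(p_i\le t)\le t$ for $i\in\mathcal N$. For a level $\alpha\in(0,1)$ put

$$t_k=\frac{\alpha k}{m},\qquad \gamma=\frac{\alpha}{1-\alpha},\qquad H_n=\sum_{k=1}^n\frac1k .$$

BH rejects the $R$ smallest p-values, where $R=\max\{k:p_{(k)}\le t_k\}$, and $R=0$ if there is no such $k$. Write

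$$V(t)=\#\{i\in\mathcal N:p_i\le t\},\qquad V_k=V(t_k),$$

so that $EV_k\le\alpha k$. The false discovery proportion is $\mathrm{FDP}=V_R/R$, taken as zero when $R=0$, and $\mathrm{FDR}=E(\mathrm{FDP})$. Under the complete null, $\mathrm{FDR}=\Pr(R>0)$ is the size of the test of Simes (1986).

As in Su (2018), we eliminate the false nulls through the bound

$$\mathrm{FDP}\le Z_m,\qquad\text{where } Z_n=\min\Big\{1,\max_{k\le n}V_k/k\Big\}.\tag{1}$$

#### 1.1.1. Dependent test statistics

Benjamini & Yekutieli (2001) prove that $\mathrm{FDR}\le\alpha$ under positive regression dependence on the true nulls (PRDS), and that $\mathrm{FDR}\le\alpha H_m$ in general. The second bound is attained when it is at most one (Hommel, 1983; Guo & Rao, 2008). We know of no better finite-sample bound for general associated p-values.

Bounds or counterexamples are available for several other classes:

- regression dependence among the nulls only (Su, 2018);
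- exchangeability (Finner *et al.*, 2017) and conditional independence (arXiv:2612.48850);
- negative dependence (Chi *et al.*, 2022);
- Gaussian statistics (Dobriban, 2026; Lei, 2026; Shang & Guo, 2026).

Asymptotic results under weak dependence include Storey *et al.* (2004), Farcomeni (2007), Wu (2008) and Clarke & Hall (2009). For stationary associated uniform variables, Louhichi (2000) proves convergence of the empirical process when the covariances are $O(k^{-\nu})$ with $\nu>4$, improving on Yu (1993). Such a theorem controls the FDP when $R$ is much larger than $\sqrt m$. We shall see that in this range of $\nu$ the critical order is $m^{1/(1+\nu)}$.

## 2. Assumptions on the dependence

### 2.1. Association

**Definition 1** (Esary *et al.*, 1967). *A random vector $X$ is associated if $\operatorname{cov}(f(X),g(X))\ge0$ for all bounded coordinatewise non-decreasing $f$ and $g$.*

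Independent variables are associated. Functions of associated variables are associated if they are all non-decreasing or all non-increasing. If such functions are also non-negative, the mean of their product is at least the product of their means.

Let $\mathcal A_m$ be the class of models for $m$ tests in which the null p-values are valid and associated. The set $\mathcal N$ is arbitrary, and the other p-values may depend on the null ones in any way. Let $\mathrm{FDR}^*_m(\alpha)$ be the supremum of the FDR of BH over $\mathcal A_m$.

All our examples for BH have $M_0=m$ and exactly uniform marginals. The results on BH are therefore unchanged if the whole vector is required to be associated, or the nulls to be uniform.

We use the following inequality (Newman, 1980; Bulinski & Shabanovich, 1998). If $I,J\subset\mathcal N$, and $f,g$ are Lipschitz in each coordinate with constants $L,L'$, then

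$$\operatorname{cov}\big(f(p_I),g(p_J)\big)\le LL'\sum_{i\in I}\sum_{j\in J}\operatorname{cov}(p_i,p_j).\tag{2}$$

It follows by applying definition 1 to $L\sum_Ip_i\pm f$ and $L'\sum_Jp_j\mp g$, and adding.

### 2.2. Decay of the covariances

For a sequence $c=(c_k)$, let $\mathcal A_m(c)$ consist of the models in $\mathcal A_m$ with

$$\operatorname{cov}(p_i,p_j)\le c_{|i-j|}\qquad\text{for distinct }i,j\in\mathcal N .$$

Let $\mathrm{FDR}_m^*(\alpha;c)$ be the corresponding supremum. We consider two cases, with fixed $A,\nu>0$, and attach to each two scales $d_m\le D_m$.

**(P)** $c_k=Ak^{-\nu}$. Here $d_m=m^{(1-\nu/4)_+}$ and $D_m=m^\theta$, where $\theta=\max\{1-\nu/4,\ 1/(1+\nu)\}$.

**(E)** $c_k=A\mathrm e^{-\nu k}$. Here $d_m=1$ and $D_m=\log m$.

The upper bounds do not need stationarity. The examples that match them are segments of stationary sequences satisfying the covariance bound at every lag.

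## 3. The FDR under association

The starting point is a boundary-crossing inequality.

**Lemma 1.** *Let $0\le W_1\le\dots\le W_n$ be associated, with $EW_k\le\beta k$ for all $k$, where $0<\beta<1$. Put $g=\beta/(1-\beta)$. Then*

$$\Pr(W_k<k\text{ for all }k\le n)\ \ge\ \prod_{k=1}^n\frac{k}{k+g}\ \ge\ \mathrm e^{-gH_n}.$$

*Proof.* Let $G_k=\Pr(W_l<l\text{ for all }l\le k)$ and $G_0=1$. Fix $1\le j\le k$. If $W_k<j$, then $W_l<l$ for $j\le l\le k$. Association therefore gives

$$G_k\ge G_{j-1}\Pr(W_k<j).$$

Also $\sum_{j=1}^k\Pr(W_k<j)\ge k-EW_k\ge(1-\beta)k$. By induction every $G_k$ is positive, and

$$\frac{k}{G_k}\le(1+g)\sum_{j=0}^{k-1}\frac1{G_j}.$$

The numbers $u_k=\prod_{j\le k}(1+g/j)$ satisfy $ku_k-(k-1)u_{k-1}=(1+g)u_{k-1}$. Hence $ku_k=(1+g)\sum_{j<k}u_j$, and a second induction gives $1/G_k\le u_k$. ∎

This yields the counterpart of the Simes inequality for associated p-values.

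**Theorem 1.** *Under the complete null, valid associated p-values satisfy*

$$\Pr(R=0)\ge\prod_{k=1}^m\frac{k}{k+\gamma}\ge(\mathrm em)^{-\gamma}.$$

*Conversely, there is a constant $C$, depending only on $\alpha$, such that for each $m$ some stationary associated sequence of uniform p-values has $\Pr(R=0)\le Cm^{-\gamma}$.*

*Proof.* The $V_k$ are non-increasing functions of the p-values, so lemma 1 applies with $W_k=V_k$. The example is in appendix A. ∎

We now allow false nulls.

**Theorem 2.** *For all $m\ge1$, $\alpha\in(0,1)$ and integers $s\ge1$,*

$$1-\mathrm e^{-\alpha H_m}\ \le\ \mathrm{FDR}_m^*(\alpha)\ \le\ 1-\Big(1-\alpha-\frac{\alpha(H_m-1)}{s}\Big)_+^{s}.\tag{3}$$

*Moreover, with $C$ as in theorem 1,*

$$\frac{1-\alpha}{2H_m}\,\mathrm e^{-\gamma(H_m+1)}\ \le\ 1-\mathrm{FDR}^*_m(\alpha)\ \le\ Cm^{-\gamma}.\tag{4}$$

*In particular, $\mathrm{FDR}_m^*(\alpha)=1-m^{-\alpha/(1-\alpha)+o(1)}$ for fixed $\alpha$.*

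*Proof.* The left inequality in (3) is proved in appendix A. The right inequality in (4) follows from theorem 1.

For $j\le k$, summation by parts gives

$$\max_{j\le l\le k}\frac{V_l}{l}\le\frac{V_j}{j}+\sum_{l=j+1}^k\frac{V_l-V_{l-1}}l=\frac{V_k}{k}+\sum_{l=j}^{k-1}\frac{V_l}{l(l+1)}.$$

The mean of the right side is at most $\alpha(1+H_k-H_j)$. Let $n\le m$, divide $[1,H_n]$ into $s$ equal intervals, and group the indices $l\le n$ according to the interval containing $H_l$. Then $1-Z_n$ is at least the product, over the groups, of $(1-\max_l V_l/l)_+$. Each factor is a non-negative, non-decreasing function of the null p-values. Hence

$$1-EZ_n\ge\Big(1-\alpha-\frac{\alpha(H_n-1)}s\Big)_+^s.\tag{5}$$

Together with (1), this proves (3).

For $x\in(\alpha,1)$, (1) also gives

$$1-\mathrm{FDR}\ge(1-x)\Pr(V_k<xk\text{ for all }k\le m).\tag{6}$$

By lemma 1 with $W_k=V_k/x$, the probability is at least $\exp\{-\alpha H_m/(x-\alpha)\}$. Take $x=1-(1-\alpha)/(2H_m)$. Then $\alpha/(x-\alpha)\le\gamma+\gamma/H_m$, and (4) follows. ∎

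With $s=1$, the upper bound in (3) is that of Benjamini & Yekutieli (2001). The two sides of (4) differ by a factor of order $\log m$. We do not know whether false nulls can produce this factor; under the complete null, theorem 1 removes it.

As an illustration, take $m=10{,}000$ and $\alpha=0.05$. Under the complete null, the worst-case FDR lies between $0.38$ and $0.41$.

**Corollary 1.** *If $\alpha_m\log m\to\lambda\in[0,\infty]$, then $\mathrm{FDR}^*_m(\alpha_m)\to1-\mathrm e^{-\lambda}$. For fixed $q\in(0,1)$, the supremum of the levels that guarantee $\mathrm{FDR}\le q$ on $\mathcal A_m$ is therefore asymptotic to $-\log(1-q)/\log m$.*

*Proof.* In (3), let $m\to\infty$ and then $s\to\infty$. When $\lambda=\infty$ the lower bound suffices. ∎

At $q=0.05$, this level exceeds the level $q/H_m$ for arbitrary dependence by only 2.6% in the limit.

### 3.1. Other procedures

The small size of this gain is not a defect of BH.

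**Theorem 3.** *Fix $m$, $\mathcal N$ and a measurable loss $L:[0,1]^m\to[0,\infty)$. Suppose that $EL(p)\le q$ for every associated vector $p$ with valid null coordinates. Then*

$$EL(p)\le \mathrm eq$$

*for every vector $p$ with valid null coordinates. If $L$ is the indicator of a decreasing set and $q<1$, the bound improves to $-\log(1-q)$.*

*Proof.* Take $N$ independent copies of $p$, where $N$ is an independent Poisson variable with mean one. Let $p^*$ be their coordinatewise minimum, with $p^*=(1,\dots,1)$ if $N=0$.

The copies form a Poisson process, and adding a point can only decrease $p^*$. Monotone functionals of a Poisson process, all in the same direction, are non-negatively correlated (Last & Penrose, 2017, theorem 20.4). Thus $p^*$ is associated. For $i\in\mathcal N$,

$$\Pr(p_i^*\le t)\le E(N)\Pr(p_i\le t)\le t .$$

It follows that $q\ge EL(p^*)\ge\Pr(N=1)EL(p)=\mathrm e^{-1}EL(p)$.

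If $L$ indicates a decreasing set, then $p^*$ belongs to the set as soon as one copy does. Hence $q\ge1-\exp\{-EL(p)\}$. ∎

The association of Poisson extremes used here is classical (Resnick, 1987, chapter 5). Taking $L(p)$ to be the expected FDP given $p$ covers every procedure based on the p-values, including adaptive and randomized ones. The theorem does use the fact that valid p-values may be conservative. We do not claim that the constant $\mathrm e$ is the best possible.

## 4. The FDR under association and covariance decay

We first identify $D_m$ as the critical number of rejections.

**Theorem 4.** *Assume (P) or (E), and fix $\alpha,\varepsilon,\eta\in(0,1)$.*

*(i) Uniformly over $\mathcal A_m(c)$,*

$$\Pr\big\{V(t)\le(M_0+\eta m)t\ \text{ for all }t\ge D_m^{1+\varepsilon}/m\big\}\to1.\tag{7}$$

*Consequently, again uniformly,*

$$\Pr\big\{R\ge D_m^{1+\varepsilon},\ \mathrm{FDP}>\alpha M_0/m+\eta\big\}\to0.$$

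*(ii) There are models in $\mathcal A_m(c)$ in which all nulls are true and $\Pr(R\ge D_m^{1-\varepsilon})\to1$.*

The next theorem gives the correction needed for uniform control, and the cost of omitting it.

**Theorem 5.** *Assume (P) or (E).*

*(i) If $\alpha_m\log D_m\to\lambda\in[0,\infty]$, then $\mathrm{FDR}_m^*(\alpha_m;c)\to1-\mathrm e^{-\lambda}$. For fixed $q\in(0,1)$, the supremum of the levels that guarantee $\mathrm{FDR}\le q$ on $\mathcal A_m(c)$ is therefore asymptotic to $-\log(1-q)/\log D_m$.*

*(ii) For fixed $\alpha\in(0,1)$,*

$$1-\mathrm{FDR}_m^*(\alpha;c)=d_m^{-\gamma}\,(D_m/d_m)^{-\alpha}\,D_m^{o(1)}.$$

The examples for both theorems are in appendix A. The upper bounds are proved in appendices B and C. Table 1 lists the resulting rates.

**Table 1.** *Worst-case behaviour of BH at a fixed level; the last column omits a factor $D_m^{o(1)}$*

| Covariance bound | Critical size $D_m$ | $1-\mathrm{FDR}^*_m(\alpha;c)$ |
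|---|---|---|
| $Ak^{-\nu}$, $0<\nu\le3$ | $m^{1-\nu/4}$ | $m^{-\gamma(1-\nu/4)}$ |
| $Ak^{-\nu}$, $3\le\nu\le4$ | $m^{1/(1+\nu)}$ | $m^{-\alpha/(1+\nu)-(\gamma-\alpha)(1-\nu/4)}$ |
| $Ak^{-\nu}$, $\nu\ge4$ | $m^{1/(1+\nu)}$ | $m^{-\alpha/(1+\nu)}$ |
| $A\mathrm e^{-\nu k}$ | $\log m$ | $(\log m)^{-\alpha}$ |

The transitions come from two ways of producing $k$ false rejections. A *wide* disturbance acts on all the tests, but lowers only p-values that are already of order $k/m$. It creates covariances of order $(k/m)^4$ at lags up to about $m$. A *narrow* disturbance makes $k$ consecutive p-values small. It creates covariances of order $k/m$ at lags up to $k$. Under (P), narrow disturbances can be the larger ones when $\nu>3$, and wide ones disappear when $\nu>4$.

The examples so far depend on $m$. The failure also occurs for a single sequence, however fast its dependence decays.

**Theorem 6.** *Let $(c_k)$ be positive and non-increasing. There is a stationary associated sequence of uniform null p-values whose covariance and strong mixing coefficient at lag $k$ are both at most $c_k$, and for which BH has $\limsup_{m\to\infty}\mathrm{FDR}=1$ at every level $\alpha\in(0,1)$.*

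The proof is in appendix A. With $c_k=\mathrm e^{-k}$, the sequence satisfies each of conditions 2–5 of Farcomeni (2007). Those conditions alone therefore do not give asymptotic control once the cut-off may tend to zero.

### 4.1. Applications

Suppose that tests are ordered in time or along a chromosome, and that association together with (P) or (E) is a reasonable model for the nulls. Consider the following rule:

1. Run BH at level $q$, and report its rejections if there are at least $D_m^{1+\varepsilon}$ of them.
2. Otherwise, report the rejections of BH at a level $\alpha_m=o(1/\log D_m)$.

By theorems 4(i) and 5(i), its FDR is at most $q+o(1)$ uniformly over $\mathcal A_m(c)$, whatever the number and strength of the signals. For example, the covariance condition 3 of Farcomeni (2007) implies (P) with $\nu=13/2$. Under that condition, $m^{2/15+\varepsilon}$ rejections suffice in place of a positive fraction of $m$.

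Since (7) is simultaneous in $t$, it also bounds the number of false rejections of plug-in procedures whose cut-off lies in the stated range. These conclusions are asymptotic, and we have not determined how large $m$ must be in practice.

## Appendix A

### The examples for theorems 1, 2 and 4–6

We use shock models in the spirit of Marshall & Olkin (1967). Let $U_i$, $i\in\mathbb Z$, be independent uniform variables.

A *type* of shock has a level $t\in(0,1]$, a length $b$, a fraction $\phi$ and a rate $w\in[0,\infty]$. At each site $j$, a shock of that type starts with probability $1-\mathrm e^{-w}$, independently of everything else. It *covers* the sites $j,\dots,j+b-1$, and it *hits* a covered site $i$ if $U_i\le\phi$. In each model below there are countably many types, and each site is almost surely covered by finitely many shocks.

Let $T_i$ be the smallest level of a shock hitting $i$, with $T_i=1$ if there is none. Define

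$$p_i=\Phi(T_i,U_i),\qquad\Phi(t,u)=\Pr(T_0<t)+\Pr(T_0=t,\ U_0\le u).$$

Given $T_i=t$, the variable $p_i$ is uniform between $\Pr(T_0<t)$ and $\Pr(T_0\le t)$. Hence $(p_i)$ is stationary with uniform marginals. Increasing a $U_i$ or deleting a shock cannot decrease any p-value, so the sequence is associated. Finally, $p_i\le T_i$ provided that

$$\Pr(T_0\le t)\le t\quad\text{at every level }t.\tag{8}$$

*The lower bound in (3).* Carry out the construction on the cycle $\mathbb Z/m\mathbb Z$. For each $k\le m$, use a type with level $t_k$, length $k$, fraction 1 and rate $\alpha/(mk)$. This is a Poisson version of the example of Hommel (1983).

Each type hits a given site with probability at most $\alpha/m$, so (8) holds. Any shock forces $R>0$, and the probability that there is none is $\mathrm e^{-\alpha H_m}$. ∎

*A model with wide and narrow shocks.* Let $m\ge3$, and take integers $0\le n_1\le m/2$ and $0\le n_2\le m$. Put

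$$\phi=2n_1/m,\qquad n'=\lceil2n_1/\alpha\rceil,\qquad b=\lceil m\log m\rceil,\qquad n^*=\max(1+n_1,n_2).$$

Use the following types.

- *Wide types* $1\le k\le n_1$ have level $t_k$, length $b$ and fraction $\phi_k=(k+k^{2/3})/m\le\phi$. The rate is chosen so that type $k$ covers a given site with probability
$$\pi_k=\frac{\alpha}{k+k^{2/3}-\alpha(k-1)}.$$
- If $n_1>0$, one *permanent type* has level $\phi$, length 1, fraction $\phi$ and infinite rate.
- *Narrow types* $n'<k\le n_2$ have level $t_k>\phi$, length $k$, fraction 1 and rate $\alpha/(mk)$.

**Lemma 2.** *This model satisfies (8). For $k\ge1$,*

$$\operatorname{cov}(p_0,p_k)\le\phi^4\,1_{\{k<b\}}+(n_2/m)\,1_{\{k<n_2\}}.\tag{9}$$

*For BH applied to $p_1,\dots,p_m$,*

$$\Pr(R=0)\le C_\alpha(1+n_1)^{-\gamma}\Big(\frac{n^*}{1+n_1}\Big)^{-\alpha},\tag{10}$$

*where $C_\alpha$ depends only on $\alpha$ and tends to 1 as $\alpha\to0$. For fixed $\alpha$, we have $\Pr(R<r)\to0$ whenever $r\to\infty$ and $n^*/r\to\infty$.*

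*Proof. Marginals.* Since the fractions $\phi_k$ increase, for $k\le n_1$ we have

$$\Pr(T_0\le t_k)=\pi_k\phi_k+(1-\pi_k)\Pr(T_0\le t_{k-1}).$$

By induction this equals $t_k$. Next, $\Pr(T_0\le\phi)=\phi$. For a narrow type, $\Pr(T_0\le t_k)\le\phi+(k-n')\alpha/m\le t_k$. This proves (8).

*Covariances.* Write $p_i=p_i'+p_i''$, where $p_i'=p_i1_{\{U_i\le\phi\}}$. The first term depends only on $U_i$ and the wide shocks. The second depends only on $U_i$ and the narrow shocks. The cross covariances at distinct sites therefore vanish.

Given the wide shocks, the $p_i'$ are independent with means in $[0,\phi^2]$. Thus $\operatorname{cov}(p_0',p_k')\le\phi^4$, and this covariance is zero for $k\ge b$.

Deleting the narrow shocks that start at or before site 0 makes $p_k''$ independent of $p_0''$. The deletion changes $p_k''$ only if a narrow shock covers both 0 and $k$. This has probability at most $(n_2/m)1_{\{k<n_2\}}$. As all the variables lie in $[0,1]$, (9) follows.

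*Rejections.* Let $\kappa$ be the largest $k\le n_1$ for which fewer than $k$ of $U_1,\dots,U_m$ are at most $\phi_k$, with $\kappa=0$ if there is none. Chernoff's bound gives

$$\Pr(\kappa=k)\le\exp(-k^{1/3}/4),\qquad k\ge1.\tag{11}$$

We have $R\ge k$ if a wide shock of type $k>\kappa$ covers all of $1,\dots,m$. The same holds if a narrow shock of type $k$ lies inside that range. These shocks have $b-m+1$ and $m-k+1$ possible starting sites, respectively. By independence, $\Pr(R<r)\le E\mathrm e^{-\Lambda_r}$, where

$$\Lambda_r=\Big(1-\frac1{\log m}\Big)\sum_{\substack{\kappa<k\le n_1\\k\ge r}}\pi_k+\alpha\sum_{\substack{n'<k\le n_2\\k\ge r}}\Big(\frac1k-\frac1m\Big).$$

Now $\pi_k\ge\gamma/k-2\gamma(1+\gamma)k^{-4/3}$ and $n'+1\le2(1+n_1)/\alpha$. Comparing sums with integrals gives

$$\Lambda_1\ge\gamma\log\frac{1+n_1}{1+\kappa}+\alpha\log\frac{n^*}{1+n_1}-\omega,$$

where $\omega=\gamma+8\gamma(1+\gamma)+\alpha+\alpha\log(2/\alpha)$ tends to zero with $\alpha$. By (11), $E(1+\kappa)^\gamma$ has a bound depending only on $\alpha$. By Jensen's inequality, that bound can be taken to tend to 1 as $\alpha\to0$. This proves (10).

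On $\{\kappa<r\}$, the same estimates give $\Lambda_r\ge\alpha\log(n^*/r)-O(1)$ for fixed $\alpha$. Together with (11), this proves the last assertion. ∎

*The example in theorem 1.* Take $n_1=\lfloor m/2\rfloor$ and $n_2=0$ in (10). Enlarging the constant covers $m<3$. ∎

*Theorem 4(ii) and the lower bounds on the FDR in theorem 5.* For large $m$, take the largest admissible $n_1$ and $n_2$ with

$$(2n_1/m)^4\le c_b/2,\qquad n_2/m\le c_{n_2}/2 .$$

By (9), the model belongs to $\mathcal A_m(c)$. Under (P), $1+n_1=m^{(1-\nu/4)_++o(1)}$ and $n_2\asymp m^{1/(1+\nu)}$. Under (E), $n_1=0$ and $n_2\asymp\log m$. In both cases,

$$1+n_1=d_mD_m^{o(1)},\qquad n^*=D_m^{1+o(1)}.$$

The last assertion of lemma 2 gives theorem 4(ii), and (10) gives the required half of theorem 5(ii).

Since $\gamma\ge\alpha$, (10) also gives $\Pr(R=0)\le C_\alpha(n^*)^{-\alpha}$. This proves the lower bound in theorem 5(i) for finite $\lambda$. The case $\lambda=\infty$ follows because, in a given model, $R$ is non-decreasing in the level. ∎

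*Proof of theorem 6.* Choose integers $n_s$, $s\ge1$, with $2^{-s}H_{n_s}/s\to\infty$. Then choose integers $m_s\ge\max(n_s,n_s/c_{n_s})$. For each $s$ and $k\le n_s$, use a type with level $k/(sm_s)$, length $k$, fraction 1 and rate $2^{-s}/(sm_sk)$. It covers a given site with probability at most $2^{-s}/(sm_s)$, so (8) holds.

The probability that some shock covers both 0 and $k$ is at most

$$\sum_{s:\,n_s>k}2^{-s}n_s/m_s\le c_k .$$

Outside this event, $(p_i)_{i\ge k}$ is unchanged by deleting the shocks that start at or before 0. After the deletion it is independent of $(p_i)_{i\le0}$. Hence any $[0,1]$-valued functions of these two parts have covariance at most $c_k$ in absolute value. This bounds both the covariances and the mixing coefficients.

For $s\ge1/\alpha$ and $m=m_s$, a shock with index $s$ lying inside $1,\dots,m$ forces $R>0$. Thus $\Pr(R=0)\le\exp\{-2^{-s}(H_{n_s}-1)/s\}\to0$. ∎

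## Appendix B

### Proof of theorem 4(i)

Let $g_{t,h}$ equal 1 on $[0,t]$, vanish on $[t+h,\infty)$, and be linear in between. It is $1/h$-Lipschitz, and $Eg_{t,h}(p_i)\le t+h$ for $i\in\mathcal N$. From now on, sums over tests run over true nulls only. Constants $C$ do not depend on $m$, $t$ or the model.

We need a comparison with independent variables, of a type used by Boutsikas & Koutras (2000).

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be associated and $[0,1]$-valued. Suppose that $\sum_lEY_l\le2/K$, where $K\ge3$. Then, for $r\ge1$,*

$$\Pr\Big(\sum_lY_l\ge r\Big)\le2\mathrm e^2K^{1-r}+2\sum_{l<l'}\operatorname{cov}(Y_l,Y_{l'}).$$

*Proof.* The probability is at most $Ef(\sum_l Y_l)$, where $f(x)=(x-r+1)_+^2$. Replace $Y_n,Y_{n-1},\dots$ in turn by copies $Y_l^*$ independent of everything else.

Put $S=\sum_{j<l}Y_j$ and $S^*=\sum_{j>l}Y_j^*$. Replacing $Y_l$ lowers the expectation by

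$$E\iint f''(x+y+S^*)\operatorname{cov}(1_{\{S>x\}},1_{\{Y_l>y\}})\,dx\,dy\le2\operatorname{cov}(S,Y_l).$$

Here we used $f''\le2$, the non-negativity of the inner covariance, and Hoeffding's covariance identity. Finally, $f(x)\le2K^{x-r+1}$ and

$$EK^{\sum_l Y_l^*}\le\prod_l(1+K\,EY_l)\le \mathrm e^2.\qquad∎$$

Fix $t\le1$ with $y:=mt\ge D_m^{1+\varepsilon}$. We shall prove, for large $m$ and some $\delta>0$, that

$$\Pr\{V(t)>M_0t+\eta y\}\le\begin{cases}C(\log m)/y&\text{under (E)},\\ Cm^{-\delta}&\text{under (P)}.\end{cases}\tag{12}$$

This suffices. Apply (12) with $\eta/3$ at the points $(1+\eta/3)^{-j}\ge D_m^{1+\varepsilon}/m$, $j\ge0$. The bounds sum to $o(1)$, and monotonicity of $V$ gives (7). The statement about the FDP follows from (7), with $\varepsilon/2$, at $t=\alpha R/m$.

*Case (E).* The sum $Y=\sum_i g_{t,\eta t/2}(p_i)$ dominates $V(t)$ and has mean at most $M_0t+\eta y/2$. By (2),

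$$\operatorname{var}Y\le2mt+2m\sum_{k\ge1}\min\Big\{2t,\frac{4c_k}{\eta^2t^2}\Big\}\le Cy\log m .$$

Chebyshev's inequality gives (12).

*Case (P).* We first show that no single long block of tests contributes much to $V(t)$. The argument is in the spirit of Hoffmann-Jørgensen (1974). Put

$$\delta=\frac{\theta\varepsilon}{14+\nu},\qquad K=\lceil m^\delta\rceil,\qquad r=\lceil2+1/\delta\rceil,\qquad z=\frac y{K^2}.$$

For large $m$ we have $K\ge3$ and $z\ge m^{\theta+\theta\varepsilon/2}$.

Let $b_s=\lfloor z\rfloor K^s$, and let $S$ be the least $s\ge0$ with $b_s>m/K^4$. Then $S\le1+1/\delta$. The blocks of generation $s$ are the consecutive intervals of $b_s$ positive integers. Each block of generation $s+1$ consists of $K$ blocks of generation $s$, its children.

The *count* of a block is its number of null p-values at most $t$. Call a block of generation $1,\dots,S$ *bad* if at least $2r$ of its children have counts above $z$.

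*Step 1: bad blocks are unlikely.* Consider a block whose children have length $b=b_s$, with $s<S$. Then $h:=z/(K^2b)\ge t$. For each child $B$, set

$$Y_B=\min\Big\{1,\ z^{-1}\sum_{i\in B}g_{h,h}(p_i)\Big\}.$$

These variables are associated, $EY_B\le2/K^2$, and $Y_B=1$ if the count of $B$ exceeds $z$. For distinct non-adjacent children, (2) gives

$$\operatorname{cov}(Y_B,Y_{B'})\le\frac{b^2c_b}{z^2h^2}=\frac{K^4b^4c_b}{z^4}.$$

If the block is bad, then $\sum Y_B\ge r$ over its odd children or over its even children. By lemma 3, this has probability at most $C(K^{1-r}+K^6b^4c_b/z^4)$.

At most $2m/b$ such blocks meet $\{1,\dots,m\}$. Since $z/2\le b\le m$,

$$\frac{mb^3c_b}{z^4}\le C\max\Big\{\frac{m^{4-\nu}}{z^4},\ \frac m{z^{1+\nu}}\Big\}\le Cm^{-\theta\varepsilon/2}.$$

The last step uses $4\theta\ge4-\nu$ and $(1+\nu)\theta\ge1$. Summing over the boundedly many generations, the probability that some block is bad is at most

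$$C\big(mK^{1-r}+K^6m^{-\theta\varepsilon/2}\big)\le Cm^{-\delta}.$$

*Step 2: truncation.* Suppose that no block is bad, and let $x_s$ be the largest count in generation $s$. Then $x_0\le z$ and $x_{s+1}\le2rx_s+Kz$. Therefore

$$x_S\le\tau:=(2r+1)^SKz\le Cy/K.$$

Consequently $V(t)\le\sum_BX_B$, where the sum is over generation $S$ and

$$X_B=\min\Big\{\tau,\ \sum_{i\in B}g_{t,\eta t/2}(p_i)\Big\}.$$

Unconditionally, $E\sum_BX_B\le M_0t+\eta y/2\le2y$. In the variance of $\sum_BX_B$, equal and adjacent blocks contribute at most $3\sum_BEX_B^2\le6\tau y$. By (2), the other pairs contribute at most

$$\frac{4m^2c_{b_S}}{\eta^2t^2}\le Cy^2K^{4\nu}\frac{m^{4-\nu}}{y^4}\le Cy^2m^{4\nu\delta-4\theta\varepsilon}.$$

Both contributions are at most $Cy^2m^{-\delta}$. Chebyshev's inequality and step 1 give (12). ∎

## Appendix C

### Proof of the upper bounds on the FDR in theorem 5

*Part (i).* We may assume $\lambda<\infty$, so that $\alpha_m\to0$. Fix $\varepsilon\in(0,1)$ and let $n=\min(m,\lceil D_m^{1+2\varepsilon}\rceil)$. On the event in (7), $V(t)\le2\max(mt,D_m^{1+\varepsilon})$ for every $t$. Hence on this event

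$$V_k/k\le2\max(\alpha_m,D_m^{-\varepsilon})\qquad\text{for all }k>n.$$

It follows that $\mathrm{FDR}\le EZ_n+o(1)$, uniformly over $\mathcal A_m(c)$. By (5),

$$\limsup_m\mathrm{FDR}_m^*(\alpha_m;c)\le1-\big(1-\lambda(1+2\varepsilon)/s\big)_+^s .$$

Let $s\to\infty$ and $\varepsilon\to0$. ∎

For part (ii), we show that the exponent $\beta/(1-\beta)$ of lemma 1 improves to almost $\beta$ at scales where distant tests are nearly independent.

**Lemma 4.** *Let $0<\beta<\beta^*<1$ and $b=\lceil m/\log m\rceil$. Suppose that $c_b/u_m^4\to0$. There is $\rho>1$ such that, for all large $m$, all models in $\mathcal A_m(c)$ and all $u\ge u_m$,*

$$\Pr\{V(t)<mt/\beta\text{ for all }t\in[u,\rho u]\}\ge\rho^{-\beta^*}.$$

*Proof.* Choose $\eta\in(0,1)$ with $\beta':=\beta(1+\eta)^3<\beta^*$. Since $\prod_{j\le J}(1-\beta'/j)\asymp J^{-\beta'}$, we can fix $J$ so that $\rho:=\eta J>1$ and

$$\prod_{j=1}^J(1-\beta'/j)\ge2\rho^{-\beta^*}.\tag{13}$$

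Put $s=\eta u$, $g_0=0$, and $g_j=g_{js,\eta s}$ for $1\le j\le J$. Define

$$W_j=\frac1{ms}\sum_ig_j(p_i),\qquad\Delta_j=W_j-W_{j-1}\ge0 .$$

Then $EW_j\le(1+\eta)j$. Let $x_0=1/\{\beta(1+\eta)^2\}$, and let $I_k(x)$ indicate that $W_j<xj$ for all $1\le j\le k$. Let $\psi_k$ be the average of $I_k(x)$ over $x\in[x_0,(1+\eta)x_0]$, and put $G_k=E\psi_k$. In particular $G_0=1$.

If $\psi_J>0$ and $t\in[u,\rho u]$, then with $j=\lceil t/s\rceil$,

$$V(t)\le msW_j<(1+\eta)^2x_0mt=mt/\beta .$$

It therefore suffices to bound $G_J$ from below.

For every $x$,

$$(xk-W_k)I_k\ge(xk-W_k)I_{k-1}=\{x(k-1)-W_{k-1}\}I_{k-1}+(x-\Delta_k)I_{k-1}.$$

Iterating, dividing by $x\ge x_0$ and averaging gives

$$k\psi_k\ge\sum_{j=1}^k(1-\Delta_j/x_0)\psi_{j-1}.\tag{14}$$

Let $\psi_j^{(i)}$ be $\psi_j$ computed without the tests within distance $b$ of $i$. Then $\psi_j\le\psi_j^{(i)}$. Since $\psi_j$ is a $1/(\eta x_0)$-Lipschitz function of $\max_{l\le j}W_l/l$, we have $E\psi_j^{(i)}\le G_j+Cb/m$. For the same reason, $\psi_j^{(i)}$ is $C/(ms^2)$-Lipschitz in each p-value.

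The function $g_j-g_{j-1}$ is non-negative and $C/s$-Lipschitz. Hence (2) gives

$$E\big[(g_j-g_{j-1})(p_i)\,\psi_{j-1}\big]\le E\big[(g_j-g_{j-1})(p_i)\big]\Big(G_{j-1}+\frac{Cb}m\Big)+\frac{Cc_b}{s^3}.$$

Sum over $i$ and divide by $ms$ to obtain

$$E(\Delta_j\psi_{j-1})\le G_{j-1}E\Delta_j+C(b/m+c_b/s^4).$$

The error is $o(1)$, uniformly in the model and in $u\ge u_m$.

As $G_j$ is non-increasing and $EW_j\le(1+\eta)j$, summation by parts yields

$$\sum_{j=1}^kG_{j-1}E\Delta_j\le(1+\eta)\sum_{j=1}^kG_{j-1}.$$

Take expectations in (14) and use $(1+\eta)/x_0=\beta'$. This gives

$$kG_k\ge(1-\beta')\sum_{j=0}^{k-1}G_j-o(1),\qquad k\le J.$$

The numbers $\prod_{j\le k}(1-\beta'/j)$ satisfy this recursion with equality and no error. Since $J$ is fixed, induction gives $G_J\ge\prod_{j\le J}(1-\beta'/j)-o(1)$. The lemma follows from (13). ∎

*Part (ii).* Fix $x\in(\alpha,1)$ and put $\beta=\alpha/x$. Fix also $\beta^*\in(\beta,1)$ and $\varepsilon\in(0,1)$. The event in (6) requires $V(t)<mt/\beta$ at every $t=t_k$. We divide these points into three ranges.

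1. *The range $mt\le d_mD_m^\varepsilon$.* By lemma 1, the requirement holds throughout with probability at least a positive constant times $(d_mD_m^\varepsilon)^{-\beta/(1-\beta)}$.

2. *The range $d_mD_m^\varepsilon\le mt\le D_m^{1+\varepsilon}$.* Under either (P) or (E), lemma 4 applies with $u_m=d_mD_m^\varepsilon/m$. The range is covered by at most $1+\log(D_m/d_m)/\log\rho$ intervals $[u,\rho u]$. On each, the requirement holds with probability at least $\rho^{-\beta^*}$.

3. *The range $mt\ge D_m^{1+\varepsilon}$.* By (7) with $1+\eta<1/\beta$, the requirement holds with probability tending to one.

All these events are increasing in the null p-values, so by association their probabilities may be multiplied. By (6), for large $m$ and a constant $C'>0$,

$$1-\mathrm{FDR}_m^*(\alpha;c)\ge C'\,(d_mD_m^\varepsilon)^{-\beta/(1-\beta)}(D_m/d_m)^{-\beta^*}.$$

We may take $\beta$ and $\beta^*$ arbitrarily close to $\alpha$, and $\varepsilon$ arbitrarily small. Since $1\le d_m\le D_m$, this gives

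$$1-\mathrm{FDR}_m^*(\alpha;c)\ge d_m^{-\gamma}(D_m/d_m)^{-\alpha}D_m^{-o(1)},$$

which matches the bound from appendix A. ∎
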